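# Joint Recovery of Orthogonal Tensor Factors Below the Rank-One Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonally decomposable tensors are usually estimated one factor at a time, and existing theory treats each factor as a rank-1 problem. We show that this picture fails when the rank $r$ is proportional to the dimension $d$. For Gaussian noise, every order $k\ge3$ and arbitrary bounded weights, we prove a variational formula for the mutual information between the factors and the data. For equal weights it gives the exact asymptotic minimax risk and a sharp recovery threshold. The threshold strictly *decreases* with $r/d$, so factors too weak to be recovered alone can be recovered together. At full rank and large order, the required signal energy is halved. Throughout the resulting window, successive rank-1 approximation with constrained deflation returns vectors asymptotically orthogonal to every factor.

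## 1 Introduction

Moment methods for latent variable models and independent component analysis both lead to the task of reading orthonormal vectors from a noisy symmetric tensor [1]. We study the observation

$$\widetilde{\mathcal T}=\sum_{i=1}^r\lambda_iu_i^{\otimes k}+d^{-1/2}\,\mathcal W,\tag{1}$$

where $k\ge3$, the factors $u_1,\dots,u_r\in\mathbb R^d$ are orthonormal, and $\mathcal W$ is a standard Gaussian element of the space of symmetric tensors. The noise has spectral norm of constant order, so recovery passes from impossible to possible at bounded weights $\lambda_i$.

Most methods extract the factors in turn. Examples are the power method [1], successive rank-1 approximation [15], and the two-mode HOSVD of Wang and Song [21]. The theory has the same shape. Auddy and Yuan [2] show that, up to constants, each factor can be estimated as well as if the others were absent. Exact limits are known for the rank-1 model of [17] (see [11, 13]) and for fixed rank [6, 13, 14]. For independent spikes, the detection thresholds are those of the individual spikes [7]. To our knowledge, no exact result covers orthonormal factors with $r$ proportional to $d$.

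That regime produced an anomaly in the simulations of [21]. When $r=d$, joint diagonalization [12] was sometimes more accurate than both greedy methods tested. Wang and Song suggested that at full rank a sequence of rank-1 approximations may miss what a simultaneous fit can find.

In this paper we show that the difference can decide whether anything is recovered at all. Let the weights equal $\lambda$, let $r/d\to\alpha$, and put $\kappa=1-\alpha/2$. We determine the minimax risk and an explicit threshold $\Lambda_k(\alpha)$ at which it drops discontinuously. For $\alpha>0$,

$$\sqrt\kappa\,\Lambda_k(0)\le\Lambda_k(\alpha)<\Lambda_k(0),$$

where $\Lambda_k(0)$ is the rank-1 threshold, and the lower bound is tight as $k\to\infty$. The greedy method of [15] fails for all $\lambda<\Lambda_k(0)$. The gain comes from orthogonality: with independent factors, revealing all but one would leave a rank-1 problem. Our results concern statistical limits, and the estimators are not claimed to be efficient.

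The proof uses Gaussian interpolation [5, 13] and the convexity of the free energy, as exploited in [6]. These arguments need the overlap between the truth and a posterior sample to concentrate, which is known for overlap matrices of fixed size [4]. Here the overlap is an $r\times r$ matrix, orthogonal when $r=d$, and it does not concentrate in Frobenius norm. The new step is to prove concentration in a weaker *matching norm*, which controls sums of $k$th powers of entries when $k\ge3$.

Section 2 fixes notation. Section 3 reduces the tensor problem to a matrix problem. Section 4 states the consequences for estimation, and Section 5 contains the proofs.

## 2 Preliminaries

We write $\|\cdot\|_\sigma$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. A *frame* is a $d\times r$ matrix with orthonormal columns. Frames form a compact manifold of dimension $n=rd-r(r+1)/2$. For a matrix $A$ with columns $a_i$, let $\mathcal X(A)=\sum_i\lambda_ia_i^{\otimes k}$, so that

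$$\langle\mathcal X(A),\mathcal X(A')\rangle=\sum_{i,j}\lambda_i\lambda_j(A^TA')_{ij}^k.$$

The weights are known and satisfy $|\lambda_i|\le B$. Unless stated otherwise, $k$ is fixed, $d\to\infty$, and $C$ depends only on $k$ and $B$.

**Definition 2.1 (Matching Norm).** For $D\in\mathbb R^{r\times r}$, let $\nu(D)=\max_\pi\sum_i|D_{i\pi(i)}|$, where $\pi$ ranges over permutations. Equivalently, $\nu(D)=\max_A\langle A,D\rangle$ over signed permutation matrices $A$.

By Birkhoff's theorem, if all absolute row and column sums of $P$ are at most 1, then

$$\sum_{i,j}|P_{ij}D_{ij}|\le\nu(D).\tag{2}$$

For $k\ge3$ and $|a|,|b|\le1$ we have $|a^k-b^k|\le k(a^2+b^2)|a-b|$. Hence (2) gives

$$\sum_{i,j}\big|D_{ij}^k-(D'_{ij})^k\big|\le2k\,\nu(D-D')\qquad\text{if }\|D\|_\sigma,\|D'\|_\sigma\le1.\tag{3}$$

**Definition 2.2 (Loss).** For $\widehat U$ with unit columns, not necessarily orthogonal, let

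$$\mathcal L(\widehat U,U)=\min_\pi\frac1r\sum_i\min_\pm\|\widehat u_i\pm u_{\pi(i)}\|_2^2=2-\frac2r\,\nu(\widehat U^TU).$$

This is the squared version of the loss in [21]. The value 2 means that nothing is recovered.

Finally, draw $U$ uniformly among frames. Let $\mathcal D$ be the Kullback–Leibler (KL) divergence of the law of $\widetilde{\mathcal T}$ from that of pure noise, divided by $rd$. The mutual information is then

$$I(U;\widetilde{\mathcal T})=\frac d2\sum_i\lambda_i^2-rd\,\mathcal D.$$

## 3 Tensor vs. Matrix Observations

### 3.1 Reduction to a Matrix Problem

For $t\ge0$ and an $r\times r$ matrix $\Gamma\succeq0$, consider the pair of observations

$$\mathcal Y=\sqrt{td}\,\mathcal X(U)+\mathcal W,\qquad Y=\sqrt d\,U\Gamma^{1/2}+Z,\tag{4}$$

where $Z$ is an independent standard Gaussian matrix. Let $F(t,\Gamma)$ be their KL divergence from pure noise, divided by $rd$. Then $\mathcal D=F(1,0)$, while $\Psi(\Gamma):=F(0,\Gamma)$ involves no tensor.

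**Theorem 3.1 (Variational Formula).** For $q\in[0,1]^r$, put $\Gamma(q)=\operatorname{diag}(k\lambda_i^2q_i^{k-1})$. For all $r\le d$,

$$\bigg|\,\mathcal D-\max_{q\in[0,1]^r}\Big\{\Psi(\Gamma(q))-\frac{k-1}{2r}\sum_i\lambda_i^2q_i^k\Big\}\bigg|\le Cr^{-1/7}.$$

When $r=1$, the error is at most $Cd^{-1/7}$.

The theorem rests on the next lemma. Let $V$ be a sample from the posterior of $U$ given (4), and let $M$ be the posterior mean. Put $R=U^TV$ and $Q=\mathbb ER=\mathbb E\,M^TM$.

**Lemma 3.1 (Concentration of the Overlap).** Let $\varepsilon=d^{-1/7}$, $t\le1$ and $0\preceq\Gamma_0\preceq kB^2I$. With $\Gamma=\Gamma_0+sI$,

$$\frac1\varepsilon\int_\varepsilon^{2\varepsilon}\mathbb E\,\nu(R-Q)\,ds\le C\varepsilon r.$$

### 3.2 Solution of the Matrix Problem

When $\Gamma=\gamma I$, the matrix problem is a case of rotationally invariant denoising, for which spectral formulas are familiar [9, 20]. We give a short derivation, together with the bounds needed later.

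Let $\mu_{\alpha,\gamma}$ be the probability measure whose Stieltjes transform $m(z)=\int(x-z)^{-1}d\mu_{\alpha,\gamma}(x)$ solves

$$\frac1m=\frac{\gamma}{1+\alpha m}-z(1+\alpha m)+1-\alpha.\tag{5}$$

For $0<\alpha\le1$, define

$$J_\alpha(\mu)=\frac12\int\big(x-(1-\alpha)\log x\big)\,d\mu-\frac\alpha2\iint\log|x-y|\,d\mu\,d\mu,$$

$$\psi_\alpha(\gamma)=J_\alpha(\mu_{\alpha,\gamma})-J_\alpha(\mu_{\alpha,0}).$$

Also set $\psi_0(\gamma)=\frac12(\gamma-\log(1+\gamma))$.

**Proposition 3.1.** If $r/d\to\alpha\in[0,1]$, then $\Psi(\gamma I)\to\psi_\alpha(\gamma)$. For $\gamma>0$, the limit is strictly increasing in $\alpha$. For almost every $\gamma$,

$$\frac\gamma{1+\gamma}+\frac{\alpha\gamma^3}{(1+\gamma)^3(1+2\gamma)}\le2\psi_\alpha'(\gamma)\le\frac\gamma{\kappa+\gamma}.\tag{6}$$

With $L(x)=-\log(1-x)-x$, integrating (6) gives

$$\psi_0(\gamma)+\frac\alpha4\,L\Big(\frac{\gamma^2}{(1+\gamma)^2}\Big)\le\psi_\alpha(\gamma)\le\kappa\,\psi_0(\gamma/\kappa).\tag{7}$$

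## 4 Joint vs. Successive Estimation

### 4.1 Exact Risk and Threshold

Suppose all weights equal $\lambda>0$, that $r/d\to\alpha$, and that either $r=1$ or $r\to\infty$. Define

$$\Phi_\alpha(q)=\psi_\alpha(k\lambda^2q^{k-1})-\frac{k-1}2\lambda^2q^k,\qquad q\in[0,1].$$

Let $q_\alpha$ be its largest maximizer. Call $\lambda$ *regular* if the maximizer is unique.

**Theorem 4.1 (Minimax Risk).** We have $\mathcal D\to\Phi_\alpha(q_\alpha)$. All but countably many $\lambda$ are regular, and for these

$$\inf_{\widehat{\mathcal X}}\sup_U\frac{\mathbb E\|\widehat{\mathcal X}-\mathcal X(U)\|_F^2}{r\lambda^2}\to1-q_\alpha^k,\qquad\inf_{\widehat U}\sup_U\mathbb E\,\mathcal L(\widehat U,U)\to2-2\sqrt{q_\alpha}.$$

The infima run over all estimators, possibly randomized, and the suprema over all frames.

**Theorem 4.2 (Recovery Threshold).** Define $\Lambda_k(\alpha)>0$ by

$$\Lambda_k(\alpha)^2=\frac{(k-1)^{k-1}}{k^k}\,\min_{\gamma>0}\frac{\gamma^k}{(2\psi_\alpha(\gamma))^{k-1}}.\tag{8}$$

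1. If $\lambda<\Lambda_k(\alpha)$, then $\lambda$ is regular and $q_\alpha=0$. If $\lambda>\Lambda_k(\alpha)$, then $q_\alpha^{k-2}\ge\kappa/(2\lambda^2)$.
2. $\Lambda_k(\alpha)$ is strictly decreasing in $\alpha$, and $\Lambda_k(\alpha)^2\ge\kappa\Lambda_k(0)^2$.
3. As $k\to\infty$, $\Lambda_k(\alpha)^2=(\kappa+o(1))\log k$.
4. If $\alpha>0$ and $\lambda>\Lambda_k(\alpha)$, then $q_\alpha>q_0$.

By part 4, the advantage over an isolated factor persists at every signal strength above the threshold. The window is visible at small orders. Substituting $\gamma=2$ and $\gamma=4$, respectively, into (7) and (8) gives

$$\Lambda_3(1)<1.12<\Lambda_3(0)\approx1.21,\qquad\Lambda_4(1)<1.26<\Lambda_4(0)\approx1.41.$$

### 4.2 Successive Rank-1 vs. Best Rank-$r$ Approximation

Fix $\theta\in(0,1)$. Successive rank-1 approximation with constrained deflation [15] chooses, for $j=1,\dots,r$,

$$\widehat u_j\in\arg\max\big\{|\widetilde{\mathcal T}(x,\dots,x)|:\ \|x\|_2=1,\ |\langle x,\widehat u_l\rangle|\le\theta\text{ for }l<j\big\}.\tag{9}$$

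We grant it an exact global maximizer at every step.

**Theorem 4.3 (Separation).**

1. If all $|\lambda_i|\le\lambda<\Lambda_k(0)$, the output of (9) satisfies $\max_{i,j}|\langle u_i,\widehat u_j\rangle|\to0$ in probability, for any $r\le d$.
2. Let all weights equal $\lambda$ and let $r/d\to\alpha>0$. Let $\widehat U$ be the frame of a best Frobenius approximation of $\widetilde{\mathcal T}$ with $r$ orthonormal factors and free weights. If $\lambda\ge(1+\delta)\Lambda_k(\alpha)$ with $\delta>0$, and $k\ge k_0(\alpha,\delta)$, then $\limsup\mathbb E\,\mathcal L(\widehat U,U)<2$.

For every $k\ge3$, joint estimation therefore succeeds on an interval where (9) fails completely. For large $k$, the best rank-$r$ orthogonal approximation is itself such an estimator, which establishes a strong form of the explanation proposed in [21].

### 4.3 Unequal Weights

**Theorem 4.4.**

1. Suppose that at least $\alpha d$ weights satisfy $|\lambda_i|\ge\lambda>\Lambda_k(\alpha)$, where $\alpha>0$. Then a posterior sample $V$ given $\widetilde{\mathcal T}$ has $\limsup\mathbb E\,\mathcal L(V,U)<2$.
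2. Suppose $b\log k\ge\lambda_1^2\ge\dots\ge\lambda_r^2$, $k\ge16$ and $r\ge r_0(k,b)$. Then, with $C_b$ depending only on $b$,

$$\bigg|\,2\mathcal D-\max_{0\le m\le r}\frac1r\sum_{i\le m}\Big(\lambda_i^2-\Big(1-\frac id\Big)\log k\Big)\bigg|\le C_b\log\log k.$$

Part 2 displays the mechanism. An isolated factor needs energy about $\log k$. The $i$th factor of a frame needs only $(1-i/d)\log k$, and a surplus at one factor can cover a deficit at an earlier one.

## 5 Proofs

### 5.1 Auxiliary Theorems

We use the following published results.

**(A1) Gaussian channels** [16]. Let $\xi$ be a bounded random vector and $z$ an independent standard Gaussian. The KL divergence of $H\xi+z$ from $z$ depends only on $S=H^TH$. It is convex and continuously differentiable in $S$, with gradient $\frac12\mathbb E\,\widehat\xi\widehat\xi^T$, where $\widehat\xi$ is the posterior mean. The gradient is nondecreasing in the positive semidefinite order.

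**(A2) Spectral limits** [8, 10]. Let $r/d\to\alpha\in(0,1]$. If $Y=\sqrt{\gamma d}\,U+Z$, the empirical spectral distribution of $Y^TY/d$ converges to $\mu_{\alpha,\gamma}$. That of $Z^TZ/d$ obeys a large deviation principle in the weak topology, with speed $rd$ and good rate function $J_\alpha-J_\alpha(\mu_{\alpha,0})$.

**(A3) Peaks of the noise** [3, 18]. Let $H(x)=d^{-1/2}\mathcal W(x,\dots,x)$ on the unit sphere. Then $\mathbb E\max H$ converges to a constant $E_0$. For small $\delta>0$, let $\mathcal N$ count the critical points with $H>E_0-\delta$. Then $\mathbb E\mathcal N$ grows exponentially and $\mathcal N/\mathbb E\mathcal N\to1$ in probability. For each $\eta>0$, the expected number of pairs of these points with $\eta\le|\langle x,x'\rangle|<1$ is at most $e^{-cd}(\mathbb E\mathcal N)^2$ for some $c>0$ and all large $d$.

**(A4) Nets** [19]. For $\eta\le1$, the frames have an $\eta$-net in spectral norm of size at most $(C_0/\eta)^n$, where $C_0$ is absolute.

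Apply (A1) to $\xi=(u_1^{\otimes k},\dots,u_r^{\otimes k},u_1,\dots,u_r)$. It shows that $F$ is jointly convex in $(t,\Gamma)$, that $Q$ is nondecreasing in $\Gamma$ with $0\preceq Q\preceq I$, and that

$$\partial_tF=\frac1{2r}\mathbb E\sum_{i,j}\lambda_i\lambda_jR_{ij}^k,\qquad\nabla_\Gamma F=\frac Q{2r},\qquad|\partial_{\lambda_i}F|\le\frac{tB}r.\tag{10}$$

### 5.2 Proof of Lemma 3.1

Let $\mathcal Z(\mathcal Y,Y)$ be the likelihood ratio of (4) against pure noise, and put $h=\varepsilon^2/3$. For a signed permutation matrix $A$, define

$$Y_A=Y+h\sqrt d\,UA\Gamma^{-1/2},\qquad\Delta_A=\log\mathcal Z(\mathcal Y,Y_A)-\log\mathcal Z(\mathcal Y,Y).$$

The observation $Y$ enters the likelihood of a frame $V$ through $\exp(\sqrt d\langle Y,V\Gamma^{1/2}\rangle)$. Therefore

$$\Delta_A=\log\mathbb E_V\exp\big(hd\langle A,R\rangle\big),\tag{11}$$

where $\mathbb E_V$ averages over the posterior sample only.

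*The mean of $\Delta_A$.* The pair $(\mathcal Y,Y_A)$ is itself a Gaussian observation of $U$, with $\Gamma$ replaced by

$$\Gamma_A=\Gamma+h(A+A^T)+h^2A\Gamma^{-1}A^T.$$

Nonnegativity of KL divergence gives $\mathbb E\log\mathcal Z(\mathcal Y,Y_A)\le rd\,F(t,\Gamma_A)$. By convexity,

$$\mathbb E\Delta_A\le\frac d2\langle Q(\Gamma_A),\Gamma_A-\Gamma\rangle.$$

Since $\|\Gamma_A-\Gamma\|_\sigma\le3h\le\varepsilon$, both $Q(\Gamma_A)$ and $Q$ lie between $Q(\Gamma-3hI)$ and $Q(\Gamma+3hI)$. Their difference thus has nuclear norm at most $2\omega$, where $\omega=\operatorname{tr}[Q(\Gamma+3hI)-Q(\Gamma-3hI)]$. Hence

$$\mathbb E\Delta_A\le hd\Big(\langle A,Q\rangle+\frac{hr}{2\varepsilon}+3\omega\Big).$$

*Uniformity in $A$.* By rotation invariance, the law of $\Delta_A$ given $U$ does not depend on $U$. As a function of $(\mathcal W,Z)$, it is $C\sqrt{rd}$-Lipschitz. There are at most $(2r)^r$ choices of $A$. Jensen's inequality, (11) and Gaussian concentration give

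$$\begin{aligned}hd\,\mathbb E\nu(R-Q)&\le\mathbb E\log\sum_Ae^{\Delta_A-hd\langle A,Q\rangle}\\&\le r\log(2r)+Cr\sqrt{d\log(2r)}+hd\Big(\frac{hr}{2\varepsilon}+3\omega\Big).\end{aligned}$$

The trace of $Q$ is nondecreasing in $s$ and lies in $[0,r]$. The average of $\omega$ over $s\in[\varepsilon,2\varepsilon]$ is therefore at most $6hr/\varepsilon$. Divide by $hd$ and use $h^{-1}\sqrt{\log(2d)/d}\le C\varepsilon$. ∎

### 5.3 Proof of Theorem 3.1

Suppose $\Gamma_0$ is diagonal and the pairs $(\lambda_i,(\Gamma_0)_{ii})$ take at most $N$ values. Then $Q$ is invariant under permutations within the resulting classes. A block of $Q$ between two classes is constant, so its Frobenius norm is at most 1. Within a class of size $m\ge2$, the off-diagonal value $c$ satisfies $m|c|\le1$, because $mc$ is a difference of two eigenvalues of that block. Hence $\sum_{i\ne j}Q_{ij}^2\le N^2$.

By (3), (10) and Lemma 3.1, at $\Gamma=\Gamma_0+sI$,

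$$\frac1\varepsilon\int_\varepsilon^{2\varepsilon}\Big|\partial_tF-\frac1{2r}\sum_i\lambda_i^2Q_{ii}^k\Big|\,ds\le C\Big(\varepsilon+\frac{N^2}r\Big).\tag{12}$$

By (10), rounding the $\lambda_i$ or the $q_i$ to a grid of spacing $r^{-1/5}$ changes the quantities in the theorem by at most $Cr^{-1/5}$. We round the weights now, and we round $q$ in the lower bound. Then $N\le Cr^{2/5}$, and the right side of (12) is at most $Cr^{-1/7}$. When $r=1$, neither the rounding nor the term $N^2/r$ is needed. Adding $sI$ to $\Gamma$ changes $F$ by at most $\varepsilon$.

*Upper bound.* Take $t=1$ and $\Gamma_0=0$. Choose $s$ for which the integrand in (12) is at most its average, and put $q_i=Q_{ii}$. Joint convexity gives

$$F(0,sI+\Gamma(q))\ge F(1,sI)-\partial_tF(1,sI)+\frac k{2r}\sum_i\lambda_i^2q_i^k.$$

Substituting the estimate for $\partial_tF$ proves the upper bound.

*Lower bound.* Fix $q$ and let $\Gamma_t=sI+(1-t)\Gamma(q)$. Up to the error in (12), the derivative of $t\mapsto F(t,\Gamma_t)$ equals

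$$\frac1{2r}\sum_i\lambda_i^2\big(Q_{ii}^k-kq_i^{k-1}Q_{ii}\big)\ge-\frac{k-1}{2r}\sum_i\lambda_i^2q_i^k.$$

The inequality uses $Q_{ii}\ge0$, so it holds for odd $k$ too. Integrate over $t\in[0,1]$ and average over $s$. ∎

### 5.4 Proof of Proposition 3.1

*The limit for $\alpha>0$.* Let $\ell(Y)$ be the log-likelihood ratio of $Y=\sqrt{\gamma d}\,U+Z$, divided by $rd$. It depends only on the ordered eigenvalues $x_i$ of $Y^TY/d$, and

$$|\ell(Y)-\ell(Y')|\le\frac{\sqrt\gamma}r\sum_i\big|\sqrt{x_i}-\sqrt{x_i'}\big|.$$

Let $G_\delta$ be the event that the spectral distribution is within Lévy distance $\delta$ of $\mu_{\alpha,\gamma}$ and that $r^{-1}\sum x_i\le K$. Here $K$ is a large constant, chosen so that the last condition fails with probability at most $e^{-(\gamma/2+1)rd}$ under the noise law $\mathbb P_0$.

The oscillation of $\ell$ on $G_\delta$ tends to 0 with $\delta$, uniformly in $d$. By (A2), $\mathbb E_0[e^{rd\ell};G_\delta]=\mathbb P(G_\delta)\to1$. Since $\ell$ is bounded in $L^2(\mathbb P)$,

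$$\lim_{\delta\to0}\limsup_{d\to\infty}\Big|\Psi(\gamma I)+\frac1{rd}\log\mathbb P_0(G_\delta)\Big|=0.$$

The large deviation upper bound gives $\psi_\alpha(\gamma)\le\liminf\Psi(\gamma I)\le\gamma/2$. The restriction involving $K$ is therefore negligible, and the lower bound gives $\limsup\Psi(\gamma I)\le\psi_\alpha(\gamma)$.

For (6) it suffices to bound $\rho=r^{-1}\mathbb E\|M\|_F^2=2\frac{d}{d\gamma}\Psi(\gamma I)$. When $\alpha=0$ the two bounds coincide and also identify the limit.

*Upper bound.* Give the frames the induced Euclidean metric, and let $P_U$ project onto the tangent space at $U$. Equivariance under left and right rotations shows that the Laplacian of the coordinate map is $\Delta U=-cU$. From $\Delta\|U\|_F^2=0$ we get $c=n/r$.

The posterior density is proportional to $e^{\sqrt{\gamma d}\langle Y,U\rangle}$. Integrate $\Delta\langle M,U\rangle$ by parts against it and use $P_UU=0$:

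$$n\rho=\sqrt{\gamma d}\;\mathbb E\langle P_U(M-\rho U),P_UZ\rangle\le\sqrt{\gamma d\cdot r\rho(1-\rho)\cdot n}.$$

Thus, in every dimension,

$$\rho\le\frac{\gamma}{n/(rd)+\gamma}.\tag{13}$$

*Lower bound.* Put $p=\gamma/(1+\gamma)$ and $G=Y/\sqrt{d(1+\gamma)}$. Expanding (5), the first three limiting spectral moments of $G^TG$ are

$$m_1=1,\qquad m_2=1+\alpha(1-p^2),\qquad m_3=1+3\alpha(1-p^2)+\alpha^2(1-p)^2(1+2p).$$

Let $G'=GG^TG-m_2G$, and use the inner product $r^{-1}\mathbb E\langle\cdot,\cdot\rangle$. In the limit, $G$ is a unit vector with inner product $\sqrt p$ with $U$. The matrix $G'$ is orthogonal to $G$ and has squared norm $m_3-m_2^2\le\alpha(1-p^2)$.

The divergence of $G\mapsto GG^TG$ is $(d+r+1)\|G\|_F^2$, so Gaussian integration by parts gives

$$\frac{\sqrt p}r\,\mathbb E\langle U,G'\rangle\to m_2-(1-p)(1+\alpha)-pm_2=-\alpha p^2(1-p).$$

Bessel's inequality, applied to $M$, yields $\liminf\rho\ge p+\alpha p^3(1-p)/(1+p)$. This is the left side of (6).

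*Monotonicity.* Let $K_r=rd\,\Psi(\gamma I)$, and write $y_i,z_i$ for the columns of $Y,Z$. By (10),

$$K_r-K_{r-1}=\frac d2\int_0^\gamma\mathbb E\big\|\mathbb E[u_r\mid y_1,\dots,y_{r-1},\sqrt{sd}\,u_r+z_r]\big\|_2^2\,ds.$$

By exchangeability, this is nondecreasing in $r$. Hence $\alpha\mapsto\alpha\psi_\alpha(\gamma)$ is convex and $\psi_\alpha(\gamma)$ is nondecreasing. Equality at two points $0<\alpha<\alpha'$ would make $\psi_\alpha(\gamma)$ constant on $(0,\alpha']$. But (7) shows that it exceeds $\psi_0(\gamma)$ there and tends to $\psi_0(\gamma)$ as $\alpha\to0$. ∎

### 5.5 Proof of Theorem 4.1

*The scalar formula.* Let $\Gamma_s=\operatorname{diag}(\min(\gamma_i,s))\preceq sI$. At $t=0$, monotonicity of $Q$ gives

$$\Psi(\operatorname{diag}\gamma_i)=\frac1{2r}\sum_i\int_0^{\gamma_i}Q_{ii}(\Gamma_s)\,ds\le\frac1{2r}\sum_i\int_0^{\gamma_i}Q_{ii}(sI)\,ds=\frac1r\sum_i\Psi(\gamma_iI).$$

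For equal weights, the maximum in Theorem 3.1 is therefore attained at a constant vector. The convergence in Proposition 3.1 is locally uniform, so $\mathcal D\to f(\lambda^2):=\max\Phi_\alpha$.

Let $\psi_\alpha^*(p)=\sup_{\gamma\ge0}\{\gamma p/2-\psi_\alpha(\gamma)\}$. The function $kq^{k-1}p-(k-1)q^k$ of $q$ is maximized only at $q=p$. Convex duality therefore gives

$$f(\lambda^2)=\max_{p\in[0,1]}\big\{\lambda^2p^k/2-\psi^*_\alpha(p)\big\},\tag{14}$$

with the same maximizers as $\Phi_\alpha$. So $f$ is convex, and it is differentiable at $\lambda^2$ exactly when $\lambda$ is regular. Fix such a $\lambda$ and write $q=q_\alpha$, so that $f'(\lambda^2)=q^k/2$.

*Tensor risk.* For any sequence $s\to0$, including $s=0$, the convex functions $t\mapsto F(t,sI)$ converge to $f(t\lambda^2)$. Their derivatives at $t=1$ converge as well. With $\widehat{\mathcal X}_s$ the posterior mean of $\mathcal X(U)$ at $(1,sI)$, this says

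$$\mathbb E\|\widehat{\mathcal X}_s\|_F^2=r\lambda^2q^k+o(r).\tag{15}$$

Taking $s=0$ gives the Bayes risk. The Bayes rule is rotation equivariant, so its risk is the same at every frame and it is minimax.

From now on take $t=1$ and $\Gamma=sI$, where $s\in[\varepsilon,2\varepsilon]$ is chosen by Lemma 3.1 so that $\mathbb E\nu(R-Q)=o(r)$. The off-diagonal entries of $Q$ are at most $1/r$ in absolute value. By (3), (10) and (15),

$$Q_{11}\to q,\qquad\mathbb E\,\nu(R-qI)=o(r).\tag{16}$$

*Lower bound for the factors.* Let $\widehat U$ be any estimator, and condition on its auxiliary randomness. Let $\Pi$ be the signed permutation maximizing $\langle\widehat U\Pi,U\rangle$, and put $c=r^{-1}\mathbb E\nu(\widehat U^TU)$. By (10) and convexity,

$$I(U;Y\mid\widetilde{\mathcal T})\ge\frac{srd}2(1-Q_{11}).$$

On the other hand, the Gaussian capacity bound gives

$$I(U;Y\mid\widetilde{\mathcal T},\Pi)\le\frac{sd}2\,\mathbb E\|U-c\widehat U\Pi\|_F^2=\frac{srd}2(1-c^2).$$

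The two informations differ by at most the entropy of $\Pi$, which is at most $r\log(2r)=o(srd)$. Hence $c^2\le q+o(1)$.

*Upper bound for the factors.* We may assume $q>0$. We first prove a deterministic fact.

**Lemma 5.1.** Let $A,A'\in\mathbb R^{d\times r}$ have spectral norm at most $K$, where $K\ge1$. Put $D=A^TA'$ and $e=\nu(A^TA-I)+\nu(A'^TA'-I)$. For $0<\tau<1$,

$$\sum_{i,j}|D_{ij}|^k\le\nu(D)+C_{K,k}\,(\tau r+e/\tau^2).$$

*Proof.* Let $G$ retain the entries of $D$ that exceed $\tau$ in absolute value. The other entries contribute at most $K^4\tau r$. The absolute row and column sums of $G$ are at most $K^4/\tau$.

Let $g_i$ be the $i$th row of $G$, let $\rho_i=\|g_i\|_2^2=\langle a_i,A'g_i\rangle$, and let $S=\{i:\rho_i>1\}$. By (2),

$$2\sum_{i\in S}\rho_i\le\sum_{i\in S}\|a_i\|_2^2+\Big\langle\sum_{i\in S}g_ig_i^T,A'^TA'\Big\rangle\le|S|+\sum_{i\in S}\rho_i+\frac{K^8e}{\tau^2}.$$

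Thus $\sum_i(\rho_i-1)_+\le K^8e/\tau^2$. The $i$th row sum of $P=(|G_{ij}|^{k-1})$ is at most $\rho_i^{(k-1)/2}\le1+C_{K,k}(\rho_i-1)_+$, and the same argument applies to columns. Scaling down every row and column whose sum exceeds 1 removes total mass at most $C_{K,k}e/\tau^2$. Now apply (2). ∎

By (16) and conditional Jensen, $\mathbb E\nu(U^TM-qI)$ and $\mathbb E\nu(M^TM-qI)$ are $o(r)$. By (3), both $\mathbb E\langle\mathcal X(U),\mathcal X(M)\rangle$ and $\mathbb E\|\mathcal X(M)\|_F^2$ equal $r\lambda^2q^k+o(r)$. Together with (15), this gives

$$\mathbb E\|\mathcal X(M)-\widehat{\mathcal X}_s\|_F^2=o(r),\qquad\mathbb E\|\widehat{\mathcal X}_s-\widehat{\mathcal X}_0\|_F^2=o(r).$$

The matrix $M$ depends on the unavailable observation $Y$. However, we can draw a fresh copy $M'$ from the conditional law of $M$ given $\widetilde{\mathcal T}$. Both $\mathcal X(M)$ and $\mathcal X(M')$ are close to $\widehat{\mathcal X}_0$, so their expected inner product is $r\lambda^2q^k+o(r)$.

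Apply Lemma 5.1 to $M'/\sqrt q$ and $M/\sqrt q$, letting $d\to\infty$ and then $\tau\to0$. Since $\mathbb E[U\mid\widetilde{\mathcal T},Y,M']=M$, we obtain

$$\mathbb E\nu(M'^TU)\ge\mathbb E\nu(M'^TM)\ge rq-o(r).$$

Let $\widehat U$ consist of the normalized columns of $M'$. Because $\mathbb E\sum_i\big|\|m_i'\|_2^2-q\big|=o(r)$, we get $\mathbb E\nu(\widehat U^TU)\ge r\sqrt q-o(r)$. This estimator is equivariant in law, so its risk is again constant. ∎

### 5.6 Proof of Theorem 4.2

By (7), the ratio in (8) diverges at $0$ and at $\infty$, so its minimum is attained and positive. Since $2\psi_\alpha'\le1$, the expression defining $\Phi_\alpha$ is nonincreasing for $q\ge1$. We may therefore maximize it over all $q\ge0$.

With $\gamma=k\lambda^2q^{k-1}>0$, the sign of $\Phi_\alpha(q)$ is that of

$$\lambda^2-\frac{(k-1)^{k-1}}{k^k}\frac{\gamma^k}{(2\psi_\alpha(\gamma))^{k-1}}.$$

So 0 is the only maximizer below the threshold, and the maximum is positive above it. In the latter case, (7) and (14) give

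$$\lambda^2q_\alpha^k>2\psi_\alpha^*(q_\alpha)\ge2\kappa\psi_0^*(q_\alpha)=\kappa L(q_\alpha)\ge\kappa q_\alpha^2/2.$$

This proves part 1. Part 2 follows from (8), Proposition 3.1 and the upper bound in (7).

For part 3, (7) gives $2\psi_\alpha(\gamma)\ge\gamma-\kappa\log(1+\gamma)-1$. Taking $\gamma=\kappa k\log k$ in (8) yields the upper bound. For the lower bound, (14) gives $\Lambda_k(0)^2=\inf_qL(q)/q^k$. Fix $\delta\in(0,1)$. This ratio is at least $(1-\delta)\log k-1$ when $1-q\le k^{\delta-1}$, and at least $\frac12\exp((k-2)k^{\delta-1})$ otherwise. Now use part 2.

Part 4 follows from part 1 if $q_0=0$. Otherwise $q_0$ is an interior stationary point of $\Phi_0$. By (6), $\Phi_\alpha-\Phi_0$ is increasing, with slope bounded away from zero near $q_0$. Hence $\Phi_\alpha(q)\le\Phi_\alpha(q_0)<\Phi_\alpha(q_0+\delta)$ for all $q\le q_0$ and small $\delta>0$. ∎

### 5.7 Proof of Theorem 4.3

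*Part 1.* Fix $\lambda<\lambda'<\Lambda_k(0)$ and a small $\delta<\theta$. We first show that points correlated with a factor are suboptimal.

For a unit vector $w$, let $g_w=\max_x\{\lambda'\langle w,x\rangle^k+H(x)\}$. Its law does not depend on $w$. By Theorems 4.1 and 4.2, the rank-1 model at strength $\lambda'$ has KL divergence $o(d)$ from noise. Under noise, $\max H$ is sub-Gaussian with variance proxy $1/d$. The Donsker–Varadhan inequality therefore gives $\mathbb Eg_w\le E_0+o(1)$.

The unit vectors spanned by at most $\delta^{-2}$ of the $u_i$ have nets of size polynomial in $d$, and $g_w$ is $k\lambda'$-Lipschitz in $w$. Apply Gaussian concentration and a union bound, for both $H$ and $-H$. With probability tending to 1, all such $w$ and all unit $x$ satisfy

$$\lambda'\langle w,x\rangle^k+|H(x)|\le E_0+\delta.$$

Given $x$, let $w$ be its normalized projection onto the span of those $u_i$ with $|\langle u_i,x\rangle|>\delta$. If there are none, take $w=\pm u_1$ with $\langle w,x\rangle\ge0$. Then $\langle w,x\rangle^k\ge\sum_i|\langle u_i,x\rangle|^k-\delta$, so

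$$|\widetilde{\mathcal T}(x,\dots,x)|\le E_0+(1+\lambda')\delta-(\lambda'-\lambda)\sum_i|\langle u_i,x\rangle|^k.\tag{17}$$

Next we show that deflation never exhausts the peaks of the noise. Suppose a cap $\{x:|\langle x,a\rangle|\ge\delta\}$, with $\|a\|_2=1$, contains $m$ of the critical points in (A3). After sign changes, their sum has norm at least $m\delta$. So at least $m^2\delta^2/2$ ordered pairs have absolute inner product at least $\delta^2/2$, and at most $2m$ of these pairs have inner product $\pm1$. By (A3), with probability tending to 1, every such cap contains an exponentially small fraction of the points.

At each step of (9), some point therefore avoids the at most $2d$ caps around the factors and the earlier outputs. That point is feasible and has value at least $E_0-(1+\lambda)\delta$. By (17), for every $j$,

$$\sum_i|\langle u_i,\widehat u_j\rangle|^k\le\frac{2+\lambda+\lambda'}{\lambda'-\lambda}\,\delta.$$

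Let $\delta\to0$.

*Part 2.* Let $\mathbb O$ be the set of tensors $\sum_iw_iv_i^{\otimes k}$ with $V$ a frame and $\|w\|_2=1$. For two frames with the same $w$, put $D=V^TV'$. The squared distance between the corresponding tensors is at most

$$2\sum_iw_i^2(1-D_{ii}^k)+\sum_{i\ne j}(w_i^2+w_j^2)D_{ij}^2\le(k+2)\sum_iw_i^2\|v_i-v_i'\|_2^2.$$

By (A4), $\mathbb O$ has $\eta$-nets of size $(C_1\sqrt k/\eta)^{n+r}$, with $C_1$ absolute. Use the Gaussian maximal inequality on the net with $\eta=1/\log k$, and Dudley's bound at smaller scales. This gives

$$\mathbb E\max_{\mathcal A\in\mathbb O}\langle\mathcal W,\mathcal A\rangle\le(1+o_k(1))\sqrt{(n+r)\log k}.$$

The normalized best approximation $\widehat{\mathcal A}$ maximizes $\langle\widetilde{\mathcal T},\cdot\rangle$ on $\mathbb O$. Comparing it with the normalized signal yields

$$\liminf_{d\to\infty}\frac{\mathbb E\langle\mathcal X(U),\widehat{\mathcal A}\rangle}{\lambda\sqrt r}\ge1-(1+o_k(1))\frac{\sqrt{\kappa\log k}}\lambda.$$

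The right side is positive for large $k$, by part 3 of Theorem 4.2. Finally, Cauchy–Schwarz and (2) give $\langle\mathcal X(U),\widehat{\mathcal A}\rangle\le\lambda\,\nu(\widehat U^TU)^{1/2}$. ∎

### 5.8 Proof of Theorem 4.4

*Part 1.* On $\lceil\alpha d\rceil$ of the large weights, choose $q_i\le q_\alpha$ with $\lambda_i^2q_i^{k-1}=\lambda^2q_\alpha^{k-1}$. Put $q_i=0$ elsewhere. Theorem 3.1 gives $\liminf\mathcal D\ge\alpha\max\Phi_\alpha>0$. By convexity, (10) and (2),

$$\mathcal D\le\partial_tF(1,0)\le\frac{B^2}{2r}\,\mathbb E\nu(U^TV).$$

*Part 2.* Let $Y$ be the matrix observation with $\Gamma=\operatorname{diag}(\gamma_i)$, where $\gamma_1\ge\dots\ge\gamma_r>0$. Put $d_i=d-i+1$. We claim that

$$\sum_i\frac{d_i-1}2\log(1+\gamma_i)\le I(U;Y)\le\sum_i\frac{d_i}2\log(1+\gamma_i)+rd.\tag{18}$$

The case of zero $\gamma_i$ follows by continuity. For the lower bound, use $I(U;Y)\ge\sum_iI(u_i;y_i\mid u_1,\dots,u_{i-1})$, and integrate (13) for one vector in dimension $d_i$.

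For the upper bound, let $P$ project onto the span of $y_1,\dots,y_{i-1}$. Since $(I-P)u_j=-(I-P)z_j/\sqrt{\gamma_jd}$ for $j<i$,

$$\mathbb E\|Pu_i\|_2^2=\frac1{d_i}\sum_{j<i}\mathbb E\|(I-P)u_j\|_2^2\le\frac{i-1}{\gamma_id_i}.$$

The Gaussian capacity bound on the range of $P$ and on its complement gives

$$\begin{aligned}I(u_i;y_i\mid y_1,\dots,y_{i-1})&\le\frac{i-1}2\log\Big(1+\frac d{d_i}\Big)+\frac{d_i}2\log\Big(1+\frac{\gamma_id}{d_i}\Big)\\&\le\frac{d_i}2\log(1+\gamma_i)+\frac d2\log\Big(1+\frac d{d_i}\Big).\end{aligned}$$

The average of $\log(1+d/d_i)$ over $i\le r$ is at most $d^{-1}\log\binom{2d}d\le\log4$. Summing over $i$ proves (18).

Now put $\gamma_i=k\lambda_i^2q_i^{k-1}$, with decreasing rearrangement $\gamma_{(i)}$, and let $w_i=kq_i^{k-1}-(k-1)q_i^k$. For large $d$, (18) shows that twice the objective in Theorem 3.1 is within an absolute constant of

$$\frac1r\sum_i\Big(\lambda_i^2w_i-\Big(1-\frac id\Big)\log(1+\gamma_{(i)})\Big).$$

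Choosing $q_i=1$ for $i\le m$ and $q_i=0$ otherwise proves the lower bound on $\mathcal D$.

For the upper bound, note that $w_i\le1$, and that $w_i\le x(1-\log x)\le2\sqrt x$ with $x=q_i^{k-1}$. An index with $\gamma_i<k/\log k$ therefore has $\lambda_i^2w_i\le2\sqrt b$. Suppose $m$ indices remain. They contribute at most $\sum_{i\le m}\lambda_i^2$ to the first term, and $\log(1+\gamma_{(i)})\ge\log k-\log\log k$ for $i\le m$. ∎

## 6 Conclusion

We have determined the statistical limits of orthogonal tensor decomposition in Gaussian noise, up to and including full rank. Once the rank is a positive fraction of the dimension, the factors help to identify one another, and the rank-1 model no longer predicts the threshold or the risk.

Several questions remain. For unequal weights at fixed order, our formula is variational and not in closed form. We have separated least squares from the greedy method only for large $k$, and our lower bound covers constrained deflation but not deflation by subtraction. It is also open whether polynomial-time methods can draw a comparable benefit from orthogonality.
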